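\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Linf}{{\mathcal L_\infty}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Large-Scale Certification of the $\Linf$ Norm of a Transfer Function:\\ Upper and Lower Bounds on the Number of Shifted Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many shifted linear solves, in exact arithmetic, determine the $\Linf$ norm of a transfer function globally with a guaranteed absolute error $\eps$. For a stable system $(A,B,C)$, let $\rho$ be the ratio of a known upper bound on $\|A\|$ to a known lower bound on the distance to instability, and let $t_j$ be the larger of the $j$th eigenvalues of the two Gramians. We give a deterministic subspace framework that uses
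\[
\mathcal O\Big(1+\sum\nolimits_j \log^+\frac{\rho\, t_j}{j\,\eps}\Big)
\]
solves. The constant is absolute, and $A$ may be nonnormal or defective. If $t_j\le Tj^{-q}$, the count is of order at most $(\rho T/\eps)^{1/(q+1)}$. We prove that this order is optimal among algorithms that never err, even for dissipative systems, provided $T/\eps$ lies between an absolute constant and $\rho^q$. The same solves enclose every simple pole whose dominance exceeds $\eps$ times its condition number. Given analogous resolvent bounds, the framework extends to descriptor systems of index one with one more logarithmic term. It also extends to unstable systems without imaginary poles, where the cost is bounded in expectation in terms of the tail means of $(t_j)$.
\end{abstract}

\noindent\textbf{Key words.} $\Linf$ norm, dominant pole, descriptor system, large scale, Gramian, query complexity

\smallskip
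\noindent\textbf{AMS subject classifications.} 65F15, 65Y20, 93A15, 93C05

\section{Introduction}
Consider the descriptor system and the transfer function
\begin{equation}\label{eq:sys}
Ex'(t)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t),\qquad H(s):=CR(s)B+D,
\end{equation}
where $R(s):=(sE-A)^{-1}$, $A,E\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{p\times n}$. Our subject is the computation of $\|H\|_\Linf:=\sup_{y\in\mathbb R}\|H(\ii y)\|$ for large $n$, with a proof that no peak has been missed. Norms without a subscript are 2-norms, and the system is scaled so that $\|E\|\le1$. We call the system \emph{stable} if its finite eigenvalues have negative real parts.

The cost is measured in \emph{solves}. One solve applies $R(\sigma)$ or $R(\sigma)^*$, for one shift $\sigma$, to at most $\max\{m,p\}$ vectors. Arithmetic is exact. The only prior information we use is the following.

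\begin{assumption}\label{ass}
Numbers $\alpha,\Omega>0$ are known such that $R(s)$ exists and $\|R(s)\|\le1/\alpha$ whenever $\re s=0$ or $|s|\ge\Omega/2$. We put $\rho:=\Omega/\alpha$.
\end{assumption}

Such numbers exist for every regular pencil of index at most one without imaginary eigenvalues. If $E=I$, one can take any positive $\alpha\le\min_y\sigma_{\min}(\ii yI-A)$ and any $\Omega\ge4\|A\|$. The ratio $\rho$ is large for lightly damped systems.

Our bounds involve the frequency-domain Gramians (cf.\ \cite{ZSW})
\[
P:=\frac1{2\pi}\int_{\mathbb R}ER(\ii y)BB^*R(\ii y)^*E^*\,dy,\qquad
Q:=\frac1{2\pi}\int_{\mathbb R}E^*R(\ii y)^*C^*CR(\ii y)E\,dy .
\]
The integrals converge because $ER(s)=(I+AR(s))/s$ and $R(s)E=(I+R(s)A)/s$. For a stable system with $E=I$ these are the usual Gramians. With eigenvalues in nonincreasing order and extended by zeros, set
\[
t_j:=\max\{\lambda_j(P),\lambda_j(Q)\},\qquad \bar t_j:=\frac1j\sum_{k\ge j}t_k .
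\]
The algorithm does not need to know these numbers. For a nonincreasing sequence $t\ge0$ and $\theta>0$, define
\begin{equation}\label{eq:N}
\cN(t,\theta):=\sum_{j\ge1}\log^+\frac{t_j}{j\theta},\qquad \log^+x:=\log\max\{1,x\}.
\end{equation}
We measure the dominance of a pole as in \cite{Mengi}.

\begin{definition}[Dominance]
Let $\lambda$ be a simple finite eigenvalue with right and left eigenvectors $v,w$ of unit length. Its condition number and its dominance are
\[
\chi(\lambda):=\frac1{|w^*Ev|}\ge1,\qquad
\delta(\lambda):=\chi(\lambda)\,\frac{\|Cv\|\,\|w^*B\|}{|\re\lambda|}.
\]
\end{definition}

\subsection{Motivation}
The reciprocal of an $\Linf$ norm is a stability radius in many settings, including dissipative Hamiltonian systems \cite{MMS}. A missed peak therefore leads to an overestimate of robustness. The level-set method \cite{BB,BS} finds the global maximum, but it solves eigenvalue problems of order $2n$. Large-scale methods such as \cite{ABMSV,GGO} may stop at a local maximum.

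Mengi \cite{Mengi} proposes to start these methods from the imaginary parts of the dominant poles, and develops an interpolatory framework to find those poles. In his experiments it is more reliable than the algorithm of Rommes and Martins \cite{RM}. Its convergence theorem is local, however. It guarantees neither that the computed poles are the dominant ones nor that the resulting value is the $\Linf$ norm. This leaves open whether a global guarantee is possible with a number of solves independent of $n$, and what that number must be.

\subsection{Literature and Our Approach}
Several a posteriori certificates are available. One can search for imaginary eigenvalues of a large structured pencil \cite{SMV}, or refine a frequency grid using bounds on a derivative \cite{AN}. One can also bound the error of a reduced transfer function by the product of a primal and a dual residual, divided by $\alpha$ \cite{FAB}. We use this last bound.

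The difficulty is to make the residuals small at all frequencies with few solves. The customary approach is greedy sampling \cite{AP,BCN,FAB,Prad2}. General theory for weak greedy algorithms \cite{DPW} gives rates for the state error, but its constants depend polynomially on the possible discrepancy between residual and error, which here is of order $\rho$. The dependence on $\rho$ is the very thing we want to determine. Lower bounds are known for estimating the norm from noisy experiments \cite{TBR}, and for solving linear systems by matrix-vector products \cite{DEM,Nem}. They do not cover exact shifted solves. We are not aware of earlier matching bounds for the $\Linf$ norm in this model.

Our framework bisects the frequency axis. On each level it collects one solution per active interval in a matrix. Few singular values of this matrix can be large, because the matrix is controlled by a Gramian. An interval is split only if the columns near it have large leverage scores (in the sense of \cite{DMM}) with respect to those singular values. On every other interval we exhibit a barycentric approximation with a small residual.

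The barycentric residual identity is the one underlying Pradovera's minimal rational interpolation \cite{Prad1}, \cite[Proposition 1]{Prad2}. Counting split intervals across scales goes back to Birman and Solomjak \cite{BiSo}. The new step is the leverage test, which ties the number of split intervals to the eigenvalues of the Gramian.

\subsection{Contributions and Outline}
Section \ref{sec:frame} describes the framework. Section \ref{sec:conv} proves the main result, Theorem \ref{thm:main}. Under Assumption \ref{ass}, the $\Linf$ norm of a stable system is determined to within $\eps$ by $\mathcal O(1+\cN(t,\eps/\rho))$ solves, plus a logarithmic number for the high frequencies. For unstable systems the shifts are random, the answer is still always correct, and the bound holds in expectation with $\bar t$ in place of $t$.

Section \ref{sec:poles} shows that the same solves enclose all simple poles with $\delta(\lambda)>\chi(\lambda)\eps$. It also bounds the cost of computing those that satisfy a local isolation condition.

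Section \ref{sec:lower} gives lower bounds for algorithms that never err. Consider all stable systems with $E=I$, $\|A\|\le\Omega/4$ and $t_j\le T_j$, for a prescribed nonincreasing sequence $(T_j)$, and let $J$ be the number of indices with $T_j>j\eps/\rho$. If $J\le\rho$ and $T_1/\eps$ exceeds an absolute constant, the worst-case cost is $J$ up to one logarithmic factor. For algebraically decaying $T_j$ it is $J$ up to a constant factor. We also show that for Gramians of trace $\mathcal O(\eps)$, where $\mathcal O(\sqrt\rho)$ solves suffice, a method that sees only samples of $H$ and never errs needs at least a constant times $\rho/\log\rho$ of them. Section \ref{sec:prac} discusses practical matters.

\section{The Proposed Subspace Framework}\label{sec:frame}
A \emph{node} is a pair $(h,\omega)$ with $h>0$ and $\omega\in\mathbb R$. Its \emph{box} is
\[
\mathcal B_h(\omega):=\{z\in\mathbb C:\ |\re z|\le h/2,\ |\im z-\omega|\le h/2\},
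\]
and its \emph{children} are $(h/2,\omega\pm h/4)$.

Fix $h$ and distinct frequencies $\omega_1,\dots,\omega_\nu$ whose differences are integer multiples of $h$. We choose one shift per frequency by one of two rules.
\begin{itemize}
\item[(S)] If the system is known to be stable, $\sigma_k:=h+\ii\omega_k$.
\item[(U)] Otherwise, $\sigma_k:=\ii(\omega_k+\xi_kh)$, with independent $\xi_k$ uniform on $[-\frac12,\frac12]$.
\end{itemize}
Neither rule can hit an eigenvalue. We form the snapshots and the snapshot matrix
\begin{equation}\label{eq:X}
V_k:=R(\sigma_k)B,\qquad X:=hE\,[\,V_1\ \cdots\ V_\nu\,]\in\mathbb C^{n\times\nu m}.
\end{equation}
For $\tau>0$, let $\Pi$ be the orthogonal projector onto the span of the right singular vectors of $X$ whose singular values exceed $\sqrt\tau$. Write $\Pi_k\in\mathbb C^{m\times\nu m}$ for its $k$th block row. The node $(h,\omega_j)$ is \emph{$\tau$-resolved} if
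\begin{equation}\label{eq:test}
\sum_{k:\ |\omega_k-\omega_j|\le21h}\|\Pi_k\|_F^2\ \le\ \frac1{16}.
\end{equation}
The next lemma shows that this test controls the residual on an entire box, and that few nodes can fail it.

\begin{lemma}\label{lem:test}
The following hold under (S), and for every outcome under (U).
\begin{enumerate}
\item If $(h,\omega_j)$ is $\tau$-resolved, then for each $z\in\mathcal B_h(\omega_j)$ there is an explicit $U(z)\in\mathbb C^{n\times m}$, with columns in the range of $[V_1\ \cdots\ V_\nu]$, such that
\begin{equation}\label{eq:res}
\|B-(zE-A)U(z)\|^2\le6\tau .
\end{equation}
On $|y-\omega_j|\le h/2$, the function $y\mapsto U(\ii y)$ can be taken to be rational.
\item At most $688\rank\Pi$ of the nodes are not $\tau$-resolved.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $z$ is not a shift. Put
\[
a_k:=\frac h{\sigma_k-z},\qquad a:=[\,a_1I_m\ \cdots\ a_\nu I_m\,],
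\]
so that $aa^*=\|a\|^2I_m$. From $(zE-A)V_k=B+(z-\sigma_k)EV_k$ we get $(zE-A)a_kV_k=a_kB-hEV_k$. Hence, if $G\in\mathbb C^{\nu m\times m}$ has blocks $G_k$ and satisfies $aG=I_m$, then
\begin{equation}\label{eq:bary}
U(z):=\sum_ka_kV_kG_k\qquad\text{gives}\qquad B-(zE-A)U(z)=XG.
\end{equation}

We look for such a $G$ with columns in the range of $I-\Pi$. Under both rules $|\sigma_j-z|^2\le\frac52h^2$, so $\|a\|^2\ge\frac25$. Split $a=a'+a''$, where $a'$ keeps the blocks that occur in \eqref{eq:test}. By the Cauchy--Schwarz inequality,
\[
\|a'\Pi\|\le\sum_{|\omega_k-\omega_j|\le21h}|a_k|\,\|\Pi_k\|\le\tfrac14\|a\|.
\]
If $|\omega_k-\omega_j|=lh$ with $l\ge22$, then $|a_k|\le1/(l-1)$. Therefore
\[
\|a''\|^2\le2\sum_{l\ge21}l^{-2}\le\tfrac1{10}\le\tfrac14\|a\|^2 .
\]
It follows that $\|a\Pi\|\le\frac34\|a\|$, and so
\[
a(I-\Pi)a^*\succeq\tfrac7{16}\|a\|^2I_m\succeq\tfrac7{40}I_m .
\]
Take $G:=(I-\Pi)a^*\big(a(I-\Pi)a^*\big)^{-1}$. Then $aG=I_m$ and $\|G\|^2\le40/7<6$. Since $\|X(I-\Pi)\|^2\le\tau$, the identity \eqref{eq:bary} yields \eqref{eq:res}.

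A shift can lie in the box only under (U), and it is then on the imaginary axis. On that axis the formula for $U(\ii y)$ is rational in $y$. It is bounded by \eqref{eq:res} and Assumption \ref{ass}, so it extends continuously to the shifts and \eqref{eq:res} persists there.

For the second claim, note that $\sum_k\|\Pi_k\|_F^2=\rank\Pi$ and that each $k$ occurs in at most $43$ of the sums \eqref{eq:test}. Thus at most $16\cdot43\rank\Pi$ of these sums exceed $1/16$.
\end{proof}

Algorithm \ref{alg} applies the test level by level. We refer to its application to $(E,A,B)$ as the \emph{primal run}, and to its application to $(E^*,A^*,C^*)$ as the \emph{dual run}. In the dual run, $Q$ takes the place of $P$.

\begin{algorithm}[ht]
\caption{Subspace framework with bisection by leverage scores}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $E,A,B$, the bound $\Omega$, a tolerance $\tau>0$, and the rule (S) or (U)
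\ENSURE resolved boxes that cover $\ii[-\Omega,\Omega]$, each with a function $U$ satisfying \eqref{eq:res}
\STATE Let $(2\Omega,0)$ be the only active node of level $0$.
\FOR{$\ell=0,1,2,\dots$}
\STATE Form $X$ as in \eqref{eq:X} for the active nodes of level $\ell$, which have $h=2^{1-\ell}\Omega$.
\STATE Compute $\Pi$ and apply the test \eqref{eq:test} to each of these nodes.
\STATE Store the $\tau$-resolved nodes. The children of the others are the active nodes of level $\ell+1$.
\STATE \textbf{Return} if level $\ell+1$ has no active node.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Global Convergence and Complexity of the Framework}\label{sec:conv}
By Lemma \ref{lem:test}, the cost is governed by the rank of $\Pi$, which we now bound.

\begin{lemma}\label{lem:rank}
Fix $h$, $\tau$ and the frequencies. Under (S),
\[
\rank\Pi\le\#\{j:\ 7h\,t_j>\tau\}.
\]
Under either rule, for every integer $d\ge0$,
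\begin{equation}\label{eq:rankU}
\mathbb E\rank\Pi\le d+\frac{7h}\tau\sum_{j>d}t_j .
\end{equation}
\end{lemma}

\begin{proof}
Assume (S) and let $x\in\mathbb C^n$. The function $F(s):=x^*ER(s)B$ is stable and strictly proper. It is therefore the Laplace transform of a function $f$ with $\|f\|_{L^2(0,\infty)}^2=x^*Px$. The values $F(h+\ii\omega_1+\ii kh)$, $k\in\mathbb Z$, are inner products of $f$ with exponentials whose Gram matrix is Toeplitz, with entries
\[
\frac1{h(2+\ii k)}=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi e^{-2\varphi}}{h(1-e^{-4\pi})}\,e^{-\ii k\varphi}\,d\varphi .
\]
Its symbol is smaller than $7/h$. Consequently
\[
x^*XX^*x=h^2\sum_k\|F(\sigma_k)\|^2\le7h\,x^*Px .
\]
Thus $XX^*\preceq7hP$, which proves the first bound. That bound implies \eqref{eq:rankU} under (S).

Under (U), the shifts are uniform on nonoverlapping intervals of length $h$, so $\mathbb E\,XX^*\preceq2\pi hP$. For $d\ge n$ the claim is trivial. Otherwise, let the orthonormal columns of $W$ span the orthogonal complement of $d$ leading eigenvectors of $P$. By Cauchy interlacing, $W^*XX^*W$ has at least $\rank\Pi-d$ eigenvalues larger than $\tau$. Hence $\rank\Pi\le d+\tr(W^*XX^*W)/\tau$, and we take expectations.
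\end{proof}

Constant factors in the second argument of $\cN$ are harmless. Indeed, for every integer $c\ge1$,
\begin{equation}\label{eq:scale}
\cN(t,\theta/c)\le c\log c+2c\,\cN(t,\theta).
\end{equation}
To see this, bound each of the first $c$ terms on the left by $\log c+\log^+(t_1/\theta)$. For $kc<j\le(k+1)c$ with $k\ge1$, use $ct_j/j\le t_k/k$.

\begin{theorem}\label{thm:count}
Under Assumption \ref{ass}, Algorithm \ref{alg} always terminates, and its resolved boxes cover $\ii[-\Omega,\Omega]$. Under (S) it makes $\mathcal O(1+\cN(t,\tau/\Omega))$ solves. Under (U) the expected number of solves is $\mathcal O(1+\cN(\bar t,\tau/\Omega))$. The constants are absolute.
\end{theorem}

\begin{proof}
The snapshots are uniformly bounded and $\nu\le2\Omega/h$. Thus $\|X\|\to0$ as $h\to0$, and eventually $\Pi=0$. This proves termination. The covering property holds because a box meets the imaginary axis in the same set as the union of the boxes of its children.

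Let $n_\ell\le2^\ell$ be the number of unresolved nodes of level $\ell$. The number of solves is $1+2\sum_\ell n_\ell$. Put $\theta:=\tau/(14\Omega)$, so that $\tau/(7h)=2^\ell\theta$ on level $\ell$. Under (S), Lemmas \ref{lem:test} and \ref{lem:rank} give
\[
n_\ell\le688\min\{2^\ell,d_\ell\},\qquad d_\ell:=\#\{j:\ t_j>2^\ell\theta\}.
\]
Since $t$ is nonincreasing,
\begin{equation}\label{eq:pairs}
\sum_{\ell\ge0}\min\{2^\ell,d_\ell\}
=\#\{(j,\ell):\ j\le2^\ell<t_j/\theta\}
\le\frac{\cN(t,\theta/2)}{\log2}.
\end{equation}
The claim follows from \eqref{eq:scale}.

Under (U), define $d_\ell$ with the nonincreasing sequence $\bar t$ in place of $t$. Apply \eqref{eq:rankU} with $d=d_\ell$, conditionally on the earlier levels. Its right-hand side equals
\[
d_\ell+(d_\ell+1)\frac{\bar t_{d_\ell+1}}{2^\ell\theta}.
\]
If $d_\ell\ge1$, this is at most $3d_\ell$. If $d_\ell=0$, it equals $\bar t_1/(2^\ell\theta)\le1$, and these values sum to at most $2$. Hence
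\[
\sum_\ell\mathbb E\,n_\ell\le688\Big(2+3\sum_\ell\min\{2^\ell,d_\ell\}\Big),
\]
and \eqref{eq:pairs} applies with $\bar t$.
\end{proof}

We now pass from residuals to the transfer function. Given $\eps>0$, perform the primal and dual runs with
\begin{equation}\label{eq:tau}
\tau:=\eps\alpha/6 ,
\end{equation}
and denote the resulting functions by $U$ and $\widetilde U$. For $|y|\le\Omega$, put
\[
Z(y):=B-(\ii yE-A)U(\ii y),\qquad \widetilde Z(y):=C^*-(\ii yE-A)^*\widetilde U(-\ii y),
\]
and define
\[
\widehat H(y):=D+CU(\ii y)+\widetilde U(-\ii y)^*Z(y).
\]
Suppressing arguments, we have $RB=U+RZ$ and $CR=\widetilde U^*+\widetilde Z^*R$. These give the primal-dual identity
\begin{equation}\label{eq:pd}
H(\ii y)-\widehat H(y)=\widetilde Z(y)^*R(\ii y)Z(y).
\end{equation}
By \eqref{eq:res}, its right-hand side has norm at most $6\tau/\alpha=\eps$.

For $|y|>\Omega$, consider $g(\zeta):=H(\Omega/\zeta)-D$. By Assumption \ref{ass}, it is analytic for $|\zeta|\le2$ and bounded there by $\Gamma:=\|B\|\|C\|/\alpha$. Its $l$th Taylor coefficient has norm at most $2^{-l}\Gamma$. The polynomial of degree less than $k$ that interpolates $g$ at the $k$th roots of unity thus has error at most $2\sum_{l\ge k}2^{-l}\Gamma=2^{2-k}\Gamma$ on the unit disk. We take the least $k\ge1$ for which this is at most $\eps$, and let $\widehat H(y)$ be $D$ plus the value of that polynomial at $\Omega/(\ii y)$. This costs $k$ solves.

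Suppose finally that $E=I$ and $\Omega\ge4\|A\|$. For a unit vector $x$,
\[
\|x^*B\|^2\le2y^2\|x^*R(\ii y)B\|^2+2\|x^*AR(\ii y)B\|^2 .
\]
Integration over $|y|\le\|A\|$ gives $\|B\|^2\le4\pi\|A\|t_1\le\pi\Omega t_1$, and the same holds for $C$. Hence $\Gamma/\eps\le\pi\rho t_1/\eps$, so $k=\mathcal O(1+\cN(t,\eps/\rho))$. We have proved the following.

\begin{theorem}[Certified Global Computation of the $\Linf$ Norm]\label{thm:main}
Let Assumption \ref{ass} hold and let $\eps>0$. The construction above always returns a piecewise rational function $\widehat H$ with
\[
\sup_{y\in\mathbb R}\|H(\ii y)-\widehat H(y)\|\le\eps,
\qquad\text{and hence}\qquad
\Big|\,\|H\|_\Linf-\sup_{y\in\mathbb R}\|\widehat H(y)\|\,\Big|\le\eps .
\]
For a stable system and the rule (S), it is deterministic and makes
\begin{equation}\label{eq:cost}
\mathcal O\Big(1+\cN(t,\eps/\rho)+\log^+\frac{\|B\|\,\|C\|}{\eps\alpha}\Big)
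\end{equation}
solves, with an absolute constant. Under (U), which does not require stability, the same bound holds in expectation with $\bar t$ in place of $t$. The last term in \eqref{eq:cost} can be dropped if $E=I$ and $\Omega\ge4\|A\|$.
\end{theorem}

For example, if $t_j\le Tj^{-q}$ and $L:=(\rho T/\eps)^{1/(q+1)}$, then
\begin{equation}\label{eq:alg}
\cN(t,\eps/\rho)\le(q+1)\int_0^L\log\frac Lx\,dx=(q+1)\Big(\frac{\rho T}\eps\Big)^{1/(q+1)}.
\end{equation}
For $q>1$ we also have $\bar t_j\le\frac q{q-1}Tj^{-q}$, so unstable systems obey a bound of the same order. If only $r$ of the $t_j$ exceed $\eps/\rho$, then $\cN(t,\eps/\rho)\le r\log^+(\rho t_1/\eps)$.

In the dissipative case, the pieces can be replaced by a single projected system.

\begin{corollary}
Let $E=I$, $A+A^*\preceq-2\alpha I$ and $\|A\|\le\Omega/4$. With $\mathcal O(1+\cN(t,\eps/\rho))$ solves and block products with $A$ and $A^*$, one obtains a matrix $V$ with orthonormal columns such that the system $(V^*AV,V^*B,CV,D)$ is stable and its transfer function differs from $H$ by at most $2\eps$ in the $\Linf$ norm.
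\end{corollary}

\begin{proof}
Let $V$ span the snapshots of both runs, together with $A^lB$ and $(A^*)^lC^*$ for $0\le l<k$. Here $k$ is the least nonnegative integer with $16^{-k}\pi\Omega t_1\le\eps\alpha$, or any smaller one with $16^{-k}\max\{\|B\|,\|C\|\}^2\le\eps\alpha$; the latter condition can be checked directly. For $|y|>\Omega$, take $U(\ii y)=\sum_{l<k}(\ii y)^{-l-1}A^lB$. Its residual $(\ii y)^{-k}A^kB$ satisfies \eqref{eq:res}. Do the same on the dual side.

Now \eqref{eq:pd} holds for all $y$, with $\widehat H$ given by the primal-dual formula. It also holds for the projected system, with the same $\widehat H$ and with the residuals $V^*Z$ and $V^*\widetilde Z$. The matrix $V^*AV$ inherits the dissipation inequality, so it is stable and its resolvent is bounded by $1/\alpha$ on the imaginary axis. Both transfer functions are therefore within $\eps$ of $\widehat H$.
\end{proof}

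\section{Enclosure and Estimation of the Dominant Poles}\label{sec:poles}
The bound \eqref{eq:res} also holds off the imaginary axis, which makes it an exclusion test for poles. If $w$ is a unit left eigenvector for $\lambda$, then $w^*(\lambda E-A)=0$. Therefore
\begin{equation}\label{eq:excl}
\lambda\text{ lies in the box of a $\tau$-resolved node}\quad\Longrightarrow\quad\|w^*B\|^2\le6\tau .
\end{equation}

The \emph{cell} of a node $(h,\omega)$ is the part of its box where $|\re z|>h/4$. A box is the union of its cell and the boxes of its children. In the two runs with the tolerance \eqref{eq:tau}, we \emph{retain} the cell of an active node if $h\ge2\alpha$ and the node is neither $\tau$-resolved nor $(\eps h/24)$-resolved. The second test reuses the snapshots. Cells of the dual run are reflected in the real axis. Let $K$ be the total number of retained cells.

For $0<\gamma\le1$, we call a simple eigenvalue $\lambda$ \emph{$\gamma$-isolated} if
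\[
\|R(z)\|\le\frac1{\gamma|z-\lambda|}\qquad\text{for }0<|z-\lambda|\le\gamma|\re\lambda| .
\]
This local condition implies $\chi(\lambda)\le1/\gamma$. Every simple eigenvalue satisfies it for some $\gamma$.

\begin{theorem}\label{thm:poles}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item Every simple finite eigenvalue with $\delta(\lambda)>\chi(\lambda)\eps$ lies in a retained cell.
\item The number $K$ is at most the number of solves in the two runs. Moreover,
\[
\mathbb E\,K=\mathcal O\Big(\log(2+\rho)\sum\nolimits_j\min\{1,t_j/\eps\}\Big).
\]
\item Let $\gamma,\xi\in(0,1]$. With
\[
\mathcal O\Big(\frac K{\gamma^2}\log\Big(2+\frac{\|B\|+\|C\|}{\gamma\xi\sqrt{\eps\alpha}}\Big)\Big)
\]
further solves, one obtains a list of $\mathcal O(K/\gamma^2)$ pairs of unit vectors. For every $\gamma$-isolated eigenvalue with $\delta(\lambda)>\chi(\lambda)\eps$, the list contains a pair $(\hat v,\hat w)$ with $\sin\angle(\hat v,v)\le\xi$ and $\sin\angle(\hat w,w)\le\xi$.
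\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} By Assumption \ref{ass}, $\lambda$ lies in the box of level $0$, and
\[
\alpha\le\|(\ii\im\lambda\,E-A)v\|=|\re\lambda|\,\|Ev\|\le|\re\lambda| .
\]
The hypothesis implies that $\|w^*B\|^2$ or $\|Cv\|^2$ exceeds $\eps|\re\lambda|$. We treat the first case; the second is identical with the dual run. As $\eps|\re\lambda|\ge6\tau$, the test \eqref{eq:excl} shows that $\lambda$ is in no $\tau$-resolved box. Since the algorithm terminates, $\lambda$ is in the cell of an unresolved node $(h,\omega)$. For this node $h\ge2\alpha$ and $\|w^*B\|^2>\eps h/4$. By \eqref{eq:excl} again, the node is not $(\eps h/24)$-resolved.

\emph{Part 2.} The first assertion is clear. At most $1+\log_2(1+\rho)$ levels have $h\ge2\alpha$. On each of them apply Lemma \ref{lem:test} and \eqref{eq:rankU}, with the tolerance $\eps h/24$ and $d=\#\{j:t_j>\eps\}$.

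\emph{Part 3.} For each retained cell choose $\mathcal O(\gamma^{-2})$ points such that every point of the cell is within $\gamma h/12$ of two of them. At each chosen point $z$ we apply inverse iteration, and we discard the point if the iteration breaks down. Write $F_k:=(R(z)E)^{k-1}R(z)$. For a primal cell, let $\hat v$ be a leading left singular vector of $F_kB$, and let $\hat w$ be $F_k^*\hat v$ normalized. For a dual cell, exchange the two sides and start from $F_k^*C^*$. This costs $2k$ solves per point.

Let $\lambda$ be as in the first case of Part 1 and $\gamma$-isolated, and put $r:=\gamma|\re\lambda|$. Some chosen point satisfies $0<|z-\lambda|\le r/3$. Write
\[
R(s)=\frac Y{s-\lambda}+S(s),\qquad Y:=\frac{vw^*}{w^*Ev}.
\]
The function $S$ is analytic on $|s-\lambda|\le r$, and bounded there by $2/(\gamma r)$ by the maximum principle. Since $F_k=(-1)^{k-1}R^{(k-1)}(z)/(k-1)!$, Cauchy's estimate on the disk of radius $2r/3$ about $z$ gives
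\[
\|(z-\lambda)^kF_k-Y\|\le\eta_k:=2^{1-k}/\gamma .
\]
The matrix $YB$ has range $\operatorname{span}\{v\}$ and norm at least $\sqrt{\eps\alpha}$. The vector $Y^*\hat v$ is a multiple of $w$ of norm at least $|v^*\hat v|$. Hence, once the denominators are positive,
\[
\sin\angle(\hat v,v)\le\frac{\eta_k\|B\|}{\sqrt{\eps\alpha}-\eta_k\|B\|},\qquad
\sin\angle(\hat w,w)\le\frac{\eta_k}{|v^*\hat v|-\eta_k}.
\]
As $\|B\|\ge\sqrt{\eps\alpha}$, both are at most $\xi$ for $k$ of the stated logarithmic order.
\end{proof}

The pole and its dominance are estimated from $(\hat v,\hat w)$ in the usual way. The list may contain other pairs as well; the theorem guarantees that none of the specified poles is missing.

\section{Lower Bounds}\label{sec:lower}
In this section $E=I$, $D=0$ and $m=p=1$. We consider algorithms that \emph{never err}. They may be randomized, but must be correct for every outcome of their random choices, as the one in Theorem \ref{thm:main} is.

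\subsection{Algorithms Based on Shifted Solves}
The algorithm knows $B$ and $C$, and learns about $A$ through \emph{queries}. A query is a product $Ax$ or $A^*x$, or the solution $x$ of $(\sigma I-A)x=f$ or $(\sigma I-A)^*x=f$. Vectors and shifts are arbitrary and may be chosen adaptively. If the shifted matrix is singular, any solution or any nonzero null vector is a valid reply.

As in the resisting-oracle arguments of \cite{Nem}, we modify $A$ on directions that have not been queried. The main work is to create a narrow resonance in this way while keeping both dissipativity and the bounds on the Gramians.

\begin{theorem}\label{thm:lower}
There are absolute constants $0<c_0<1$ and $C_0\ge2$ with the following property. Let $\alpha,\Omega,\eps>0$, and let $M$ be an integer with $1\le M\le c_0\rho$. There is a system $(A^{(0)},B,C)$ of order $2M$ such that the replies to any set of at most $c_0M$ queries about $A^{(0)}$ are also valid for some $A^{(1)}$, where:
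\begin{enumerate}
\item both systems satisfy $A+A^*\preceq-2\alpha I$, $\|A\|\le\Omega/4$, $t_1\le C_0\eps$, and $t_j\le C_0\eps M/\rho$ for $j\ge2$;
\item $\|H^{(0)}\|_\Linf\le\eps/2$, and each pole $\lambda$ of the function $H^{(0)}$ is simple, with residue of modulus at most $\eps|\re\lambda|/2$;
\item $\|H^{(1)}\|_\Linf\ge3\eps$, and $A^{(1)}$ has a $1$-isolated eigenvalue of dominance at least $4\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants hidden in $\lesssim$, $\gtrsim$ and $\mathcal O$ are absolute.

\emph{Step 1: the reference system.} For $j=1,\dots,M$ put
\[
\mu_j:=-1+2\pi\ii j,\qquad e_j(t):=e^{\mu_jt},\qquad u_j(t):=te^{\mu_jt}.
\]
The state space is the span of these $2M$ functions in $L^2(0,\infty)$, identified with $\mathbb C^{2M}$ through an orthonormal basis. An element $\sum_j(p_je_j+q_ju_j)$ equals $e^{-t}(p(t)+tq(t))$, where $p$ and $q$ are the $1$-periodic trigonometric polynomials with coefficients $p_j$ and $q_j$. Its squared norm is
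\[
\int_0^1\sum_{k\ge0}e^{-2(t+k)}\,|p(t)+(t+k)q(t)|^2\,dt .
\]
The integrand is a positive definite form in $(p(t),q(t))$, uniformly for $t\in[0,1]$. Hence
\begin{equation}\label{eq:riesz}
\sum_j(|p_j|^2+|q_j|^2)\lesssim\Big\|\sum_j(p_je_j+q_ju_j)\Big\|^2\lesssim\sum_j(|p_j|^2+|q_j|^2).
\end{equation}
By duality,
\begin{equation}\label{eq:bessel}
\sum_j\big(|x^*e_j|^2+|x^*u_j|^2\big)\lesssim\|x\|^2\qquad\text{for all }x.
\end{equation}

Let $A_0$ be differentiation, so that $A_0e_j=\mu_je_j$ and $A_0u_j=\mu_ju_j+e_j$. Define vectors $b,c,d$ by
\[
b:=\sum_ju_j,\qquad c^*e_j:=0,\quad c^*u_j:=(-1)^j,\qquad d^*x:=x(0).
\]
Integration by parts gives $A_0+A_0^*=-dd^*$. By \eqref{eq:riesz}, $\|A_0\|\lesssim M$ and $\|e^{tA_0}\|\lesssim(1+t)e^{-t}$. The resolvent $R_0$ of $A_0$ satisfies
\[
R_0(s)e_j=\frac{e_j}{s-\mu_j},\qquad
R_0(s)u_j=\frac{u_j}{s-\mu_j}+\frac{e_j}{(s-\mu_j)^2},\qquad
c^*R_0(s)b=\sum_j\frac{(-1)^j}{s-\mu_j}.
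\]
On $\mathbb H:=\{s:\re s\ge-\frac12\}$ we have $\sum_j|s-\mu_j|^{-2}\lesssim1$. Using \eqref{eq:riesz}, and pairing consecutive terms in the last sum, we obtain
\begin{equation}\label{eq:R0}
\|R_0(s)\|+\|R_0(s)b\|+\|c^*R_0(s)\|+\|d^*R_0(s)\|+|c^*R_0(s)b|\lesssim1\quad\text{on }\mathbb H .
\end{equation}
For $x=\sum_j(p_je_j+q_ju_j)$ we have
\[
x^*e^{tA_0}b=\sum_j\big((x^*u_j)e_j(t)+(x^*e_j)u_j(t)\big),\qquad
c^*e^{tA_0}x=\sum_j(-1)^jq_je_j(t).
\]
Plancherel's theorem, together with \eqref{eq:riesz}, \eqref{eq:bessel} and the bound on $e^{tA_0}$, now shows that for unit vectors $x,x'$
\begin{equation}\label{eq:L2}
\int_{\mathbb R}\big(|x^*R_0(\ii y)b|^2+|c^*R_0(\ii y)x|^2+|x^*R_0(\ii y)x'|^2\big)\,dy\lesssim1 .
\end{equation}

\emph{Step 2: an unexplored direction.} The matrix $A^{(0)}$ will be a multiple of $A_0$ plus a multiple of $I$. Let $\mathcal Y$ be the span of the vectors that are multiplied in a product or returned by a solve, and let $P_{\mathcal Y}$ be the orthogonal projector onto it. If $w\perp\mathcal Y$, adding a multiple of $ww^*$ to $A^{(0)}$ leaves all replies valid.

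Fix a small absolute constant $\eta>0$. By \eqref{eq:bessel},
\[
\sum_j\big(\|P_{\mathcal Y}e_j\|^2+\|P_{\mathcal Y}u_j\|^2\big)\lesssim\dim\mathcal Y\le c_0M .
\]
If $c_0$ is small enough, some $j$ satisfies $\|P_{\mathcal Y}e_j\|\le\eta$ and $\|P_{\mathcal Y}u_j\|\le\eta$. For this $j$ set
\[
s_*:=\mu_j+1+\ii\in\ii\mathbb R,\qquad w_0:=(s_*I-A_0)u_j=(1+\ii)u_j-e_j .
\]
We have $d^*R_0(s_*)w_0=d^*u_j=0$ and $d^*R_0(s_*)u_j=(1+\ii)^{-2}$. By \eqref{eq:R0}, there is thus a scalar $\zeta=\mathcal O(\eta)$ such that
\[
w:=(I-P_{\mathcal Y})(w_0+\zeta u_j)\quad\text{and}\quad u:=R_0(s_*)w\qquad\text{satisfy}\qquad d^*u=0 .
\]
Moreover $\|w-w_0\|+\|u-u_j\|\lesssim\eta$.

\emph{Step 3: the hidden resonance.} From $\|e_j\|^2=\frac12$ and $e_j^*u_j=\|u_j\|^2=\frac14$ we get
\[
w_0^*u_j=-\frac\ii4,\qquad w_0^*e_j=-\frac{1+\ii}4 .
\]
So $w^*u=-\ii/4+\mathcal O(\eta)$. This number is purely imaginary, because
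\[
\re w^*u=\re u^*(s_*I-A_0)u=\tfrac12|d^*u|^2=0 .
\]
Consequently $A_1:=A_0+ww^*/(w^*u)$ satisfies
\[
A_1+A_1^*=-dd^*,\qquad \|A_1\|\lesssim M,\qquad A_1u=s_*u,\qquad A_1^*u=\bar s_*u .
\]

We next show that the perturbation creates no other eigenvalue near the axis. Let
\[
f(s):=w^*u-w^*R_0(s)w=(s-s_*)\,w^*R_0(s)u ,
\]
and define $f_0$ in the same way from $w_0$ and $u_j$. The two expressions for $f$ and \eqref{eq:R0} give $|f(s)-f_0(s)|\lesssim\eta\min\{1,|s-s_*|\}$ on $\mathbb H$. With $z:=1/(s-\mu_j)$,
\[
f_0(s)=-\frac{1+\ii}4\,(s-s_*)\,z\,\Big(z+\frac{1+\ii}2\Big).
\]
On $\mathbb H$ we have $\re z>0$ and $|z|\ge1/(|s-s_*|+\sqrt2)$. Hence $|f_0(s)|\gtrsim\min\{1,|s-s_*|\}$, and for small $\eta$
\begin{equation}\label{eq:f}
|f(s)|\gtrsim\min\{1,|s-s_*|\}\qquad\text{on }\mathbb H .
\end{equation}
By the Sherman--Morrison formula, the resolvent of $A_1$ is
\begin{equation}\label{eq:SM}
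R_1(s)=R_0(s)+\frac{R_0(s)ww^*R_0(s)}{f(s)},\qquad s\in\mathbb H\setminus\{s_*\}.
\end{equation}
Its only singularity in $\mathbb H$ is a simple pole at $s_*$, with a residue of rank one. So $s_*$ is a simple eigenvalue, and its spectral projector is $P_u:=uu^*/\|u\|^2$.

\emph{Step 4: the residue and the remainder.} Since $d^*u=0$, we have $(s_*I-A_0)^*u=-w$, that is, $u^*=-w^*R_0(s_*)$. Likewise $u_j^*=-w_0^*R_0(s_*)$. By \eqref{eq:R0},
\[
u^*b=u_j^*b+\mathcal O(\eta),\qquad c^*u=c^*R_0(s_*)w=(-1)^j+\mathcal O(\eta).
\]
Furthermore, $u_j^*b=\sum_k2\,(2-2\pi\ii(k-j))^{-3}$ differs from $\frac14$ by at most $4(2\pi)^{-3}\sum_{l\ge1}l^{-3}<0.02$. For small $\eta$ it follows that
\begin{equation}\label{eq:residue}
|c^*P_ub|\ge\tfrac12,\qquad \|P_ub\|+\|P_uc\|\lesssim1 .
\end{equation}
The function $S(s):=R_1(s)-P_u/(s-s_*)$ is analytic on $\mathbb H$, and
\begin{equation}\label{eq:S}
\|S(s)\|+\|S(s)b\|+\|c^*S(s)\|+|c^*S(s)b|\lesssim1\qquad\text{on }\mathbb H .
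\end{equation}
For $|s-s_*|\ge\frac14$ this follows from \eqref{eq:R0} and \eqref{eq:f}--\eqref{eq:residue}. For the remaining $s$ it follows from the maximum principle.

For a unit vector $x$ and $|\ii y-s_*|\ge\frac14$, the same relations give
\[
|x^*S(\ii y)b|\lesssim|x^*R_0(\ii y)b|+|x^*R_0(\ii y)w|+|\ii y-s_*|^{-1}.
\]
By \eqref{eq:L2} and \eqref{eq:S}, $\int_{\mathbb R}|x^*S(\ii y)b|^2dy\lesssim1$. Now $S(s)b$ is the Laplace transform of the decaying function $e^{tA_1}b-e^{s_*t}P_ub$. For every $a>0$ we conclude that
\begin{equation}\label{eq:gram}
\int_0^\infty e^{-2at}\,|x^*e^{tA_1}b|^2\,dt\lesssim1+\frac{\|P_ux\|^2}a .
\end{equation}
The same argument gives this bound for $c^*e^{tA_1}x$. For $A_0$, both bounds hold without the last term, by \eqref{eq:L2}.

\emph{Step 5: scaling.} Choose an absolute $C_1$ with $\|A_k\|+1\le C_1M$ for $k=0,1$, and put
\[
\beta:=\frac\Omega{4C_1M},\quad a:=\frac\alpha\beta=\frac{4C_1M}\rho,\quad
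A^{(k)}:=\beta(A_k-aI),\quad B:=\sqrt{8\eps\alpha}\,b,\quad C:=\sqrt{8\eps\alpha}\,c^*.
\]
The system with $k=0$ does not depend on the queries. By decreasing $c_0$, we can make $a\le4C_1c_0$ smaller than any absolute constant. The dissipation inequality and the norm bound are then immediate. The quadratic forms of the Gramians are $8\eps a$ times the integrals bounded in and after \eqref{eq:gram}. As $P_u$ has rank one, $t_1\lesssim\eps$ and $t_j\lesssim\eps a$ for $j\ge2$. This proves claim 1.

We have $H^{(k)}(\beta s)=8\eps a\,c^*R_k(s+a)b$. By \eqref{eq:R0}, $\|H^{(0)}\|_\Linf\lesssim\eps a$. The poles of $H^{(0)}$ are simple, with residues $\pm8\eps\alpha$ and real part $-\beta(1+a)$. For small $a$ this proves claim 2.

By \eqref{eq:residue} and \eqref{eq:S},
\[
|H^{(1)}(\beta s_*)|\ge4\eps-\mathcal O(\eps a)\ge3\eps .
\]
The eigenvalue $\beta s_*-\alpha$ has dominance $8\eps|c^*P_ub|\ge4\eps$. Since $P_u$ is an orthogonal projector, $\|R_1(s)\|=\max\{|s-s_*|^{-1},\|S(s)\|\}$. For small $a$ and $0<|s-s_*|\le a$, this maximum is $|s-s_*|^{-1}$. The eigenvalue is therefore $1$-isolated, which proves claim 3.
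\end{proof}

In particular, $c_0M$ queries cannot certify that a set of computed poles contains the most dominant one. For the $\Linf$ norm we obtain matching bounds.

\begin{corollary}[Optimality]\label{cor:opt}
Let $(T_j)$ be nonnegative and nonincreasing with $T_1\ge C_0\eps$, and suppose that
\[
J:=\#\{j:\ T_j>j\eps/\rho\}\le\rho .
\]
Consider the stable single-input single-output systems with $E=I$, $\|A\|\le\Omega/4$ and $t_j\le T_j$ that satisfy Assumption \ref{ass}. Let $N_{\rm opt}$ be the least worst-case number of queries with which an algorithm that never errs finds $\|H\|_\Linf$ to within $\eps$ on this class. There are absolute constants $c_2,C_2>0$ such that
\[
c_2J-1\ \le\ N_{\rm opt}\ \le\ C_2\Big(1+J\log^+\frac{\rho T_1}\eps\Big).
\]
If $T_j=Tj^{-q}$ with $q>0$ and $C_0\le T/\eps\le\rho^q$, then
\[
c_2\Big(\frac{\rho T}\eps\Big)^{1/(q+1)}-2\ \le\ N_{\rm opt}\ \le\ C_2\Big(1+(q+1)\Big(\frac{\rho T}\eps\Big)^{1/(q+1)}\Big).
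\]
The lower bounds remain valid on the subclass where $A+A^*\preceq-2\alpha I$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} and \eqref{eq:alg}. For the lower bounds take $c_2:=c_0^2/C_0$ and $M:=\lfloor c_0J/C_0\rfloor$. If $M=0$, then $c_2J-1<0$. Otherwise $M\le c_0\rho$ and $2M\le J$, and for $2\le j\le2M$ we have
\[
C_0\eps M/\rho\le J\eps/\rho<T_J\le T_j .
\]
Both systems of Theorem \ref{thm:lower} thus belong to the class, and their norms differ by more than $2\eps$. Every run on the first system must make more than $c_0M\ge c_2J-1$ queries. In the algebraic case, $L-1\le J\le L\le\rho$ for $L=(\rho T/\eps)^{1/(q+1)}$.
\end{proof}

\subsection{Algorithms Based on Samples of the Transfer Function}
Algorithm \ref{alg} uses the full state vectors. One may ask whether values of $H$, as used by the AAA algorithm \cite{NST}, would do equally well. In the worst case they do not. The proof uses the entrywise-power argument of Alon \cite{Alon}.

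\begin{theorem}\label{thm:samples}
Let $M:=\lfloor\rho/20\rfloor\ge2$, and let $z_1,\dots,z_N\in\mathbb C$ with $N<M/\lceil\log_2M\rceil$. There is a system with diagonal $A$, $A+A^*=-2\alpha I$, $\|A\|\le\Omega/4$ and $\tr P=\tr Q\le12\eps$ whose transfer function vanishes at $z_1,\dots,z_N$, counted with multiplicity, and satisfies $\|H\|_\Linf\ge4\eps$.
\end{theorem}

\begin{proof}
Put $\mu_k:=-\alpha+\ii(4\alpha k-\omega_0)$ for $k=1,\dots,M$, where $\omega_0\in(0,\alpha)$ is chosen so that no $\mu_k$ is a sample point. Let $\psi(z):=\prod_l(z-z_l)$, and let $\mathcal F$ consist of the functions $\varphi/\psi$ with $\varphi$ a polynomial of degree less than $N$.

Suppose that for each $j$ some $f_j\in\mathcal F$ has $f_j(\mu_j)=1$ and $|f_j(\mu_k)|<\frac12$ for $k\ne j$. With $l:=\lceil\log_2M\rceil$, the matrix $[f_j(\mu_k)^l]_{j,k}$ is strictly diagonally dominant, so its rank is $M$. But the functions $f_j^l$ lie in a space of dimension $l(N-1)+1\le lN<M$, which is a contradiction.

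Hence there is a $j$ with $|f(\mu_j)|\le2\max_{k\ne j}|f(\mu_k)|$ for all $f\in\mathcal F$. By the Hahn--Banach theorem, there are numbers $r_k$ with
\[
r_j=1,\qquad\sum_{k\ne j}|r_k|\le2,\qquad\sum_kr_kf(\mu_k)=0\quad\text{for all }f\in\mathcal F .
\]
By partial fractions, the last condition says that $H(s):=8\eps\alpha\sum_kr_k/(s-\mu_k)$ has the required zeros. Moreover, $|H(\ii\im\mu_j)|\ge8\eps(1-\frac24)=4\eps$. Realize $H$ with $A=\operatorname{diag}(\mu_k)$ and $|B_k|^2=|C_k|^2=8\eps\alpha|r_k|$. Then $\|A\|\le5\alpha M\le\Omega/4$ and $\tr P=\tr Q=4\eps\sum_k|r_k|\le12\eps$.
\end{proof}

The samples do not distinguish this system from one with $B=0$ and $C=0$. A method that never errs and sees only Hermite data of $H$ therefore needs at least a constant times $\rho/\log\rho$ samples on this class. On the same class $t_j\le12\eps/j$, so Theorem \ref{thm:main} needs only $\mathcal O(\sqrt\rho)$ solves.

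\section{Practical Details}\label{sec:prac}

\subsection{Work Other Than the Solves}
The solves of one level are independent of each other. Under (S) there are $\mathcal O(1+\log^+(\rho t_1/\eps))$ levels, by Lemma \ref{lem:rank}. Each level also needs products with $E$ and one singular value decomposition of an $n\times\nu m$ matrix.

By \eqref{eq:bary}, the pieces of $\widehat H$ are determined by matrices whose sizes depend only on $m$, $p$ and the number of solves. The norm of each piece can be maximized over its interval by the level-set approach \cite{BB,BS}, with no further access to the large system.

\subsection{The Prior Bounds}
Some information such as $\alpha$ cannot be avoided. Fixing $M$ and letting $\rho\to\infty$ in Theorem \ref{thm:lower} shows that, without it, a number of queries proportional to the order is needed even when $t_2/\eps$ is arbitrarily small.

In Theorem \ref{thm:main}, the condition on $|s|\ge\Omega/2$ is used only for $|y|>\Omega$. If the maximum over a given band $[-\Omega,\Omega]$ is wanted, that condition and the last term of \eqref{eq:cost} can be dropped, and $\|A\|$ plays no role.

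\section{Concluding Remarks}
Given the resolvent bounds of Assumption \ref{ass}, the $\Linf$ norm can be certified, and the well-conditioned dominant poles enclosed, at a cost governed by the Gramian eigenvalues rather than by the order of the system. In the range of Corollary \ref{cor:opt}, the worst-case cost is the index at which these eigenvalues fall below the line $j\mapsto j\eps/\rho$. This holds up to a constant factor for algebraic decay, and up to one logarithmic factor in general.

Two questions remain open. We have not closed the logarithmic gap for rapidly decaying eigenvalues, and our lower bounds do not cover randomized algorithms that may fail. The analysis assumes exact arithmetic, the constants in \eqref{eq:test} were chosen to keep the proofs short, and we have not tested the method numerically. In an implementation, the locally quadratically convergent framework of \cite{Mengi} would be a natural replacement for inverse iteration inside the retained cells.

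\end{document}
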